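# Tight lower bounds on the rank of memoryless, safety-preserving contracts for synchronous systems with full information

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how far outside the GR(1) fragment an assume-guarantee contract can be forced to lie. We consider turn-based games with two players, full information, and recurrence goals. A contract must be realizable from every cooperatively winning state and use only recurrence predicates over states. It may add neither variables nor safety constraints. Its rank is the number of GR(1) formulae that a player needs.

For a single goal, we characterize the least rank exactly, using lexicographic ranking functions. Over games with $n$ states, where 4 divides $n$, its maximum is $n/4$. So the nested games of Filippidis and Murray require linear depth in the worst case, however they are constructed.

Unless P = NP, efficient algorithms can guarantee little more than this worst case. For explicit graphs with one goal and every $\varepsilon\in(0,1)$, it is NP-hard to distinguish rank at most 2 from rank at least $n/4-n^{\varepsilon}$. It is also NP-hard to distinguish rank at most 1 from rank at least $n^{1-\varepsilon}$, and existence of a GR(1) contract is NP-complete. Finally, two goals that each have a GR(1) contract can together require rank $\Omega(n)$.

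## 1 Introduction

A system that is too large to design at once is designed in parts. Each part receives a specification, which says what it has to achieve and what it may expect from the others. Together, these specifications form a contract. Once the contract is fixed, the parts can be built by different teams, or by different runs of a synthesis tool.

The benefit depends on the form of the specifications. Synthesis is practical for restricted fragments of temporal logic, most notably generalized reactivity of rank 1, GR(1) [3]. A decomposition that turns simple goals into complicated specifications may cost more than it saves.

One source of complication is that progress can require the parts to help each other in alternation. One part advances provided that the other does, and the other advances provided that the first meets some further condition. Written down, these dependencies become nested assumptions. We ask how much nesting is unavoidable, and whether an algorithm can avoid the nesting that is not.

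## 2 Construction of contracts

Circular assume-guarantee reasoning can be made sound for safety, whereas liveness needs more care [4]. Chatterjee, Henzinger, and Jobstmann [5] construct an assumption in two stages. They first obtain a safety property by closure, and then select edges that the environment must treat fairly. They prove that minimizing the number of those edges is NP-hard.

Filippidis and Murray [1] sought contracts whose liveness predicates refer to states. They gave games in which no GR(1) assumption suffices. As a remedy, they construct for each goal a stack of nested games. Their termination argument bounds the height of the stack by the number of states.

Filippidis [2] proved that memoryless GR(1) contracts that preserve safety need not exist, and that adding history variables restores existence. In our terms, the first result says that the rank can exceed 1. We know of no stronger lower bound, and of no earlier result on the complexity of finding the least rank.

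Other work changes the language or the question. Anand et al. [6, 7] compute permissive assumptions and contracts in polynomial time, using fairness templates over edges. Bloem et al. [8] classify the complexity of assume-guarantee synthesis, where the objects sought are strategies. Narter, Zhao, and Incer [9] compute compositions and quotients of GR(1) contracts that are already given.

## 3 Games

Our proofs use one theorem about infinite games. Suppose that the graph is finite, and that the winning condition depends only on the set of nodes visited infinitely often. Then a player who wins from a node has a winning strategy with finite memory [10, 11].

Several ideas are borrowed. Measuring an acceptance condition by chains of alternately accepted and rejected loops is due to Wagner [13]. The decomposition in Section 6.2 adapts those of McNaughton [11] and Zielonka [12]. Lexicographic certificates of liveness are familiar as progress measures [14, 15]. Those works take the winning condition as given, whereas we minimize over all admissible pairs of conditions. The encoding of satisfiability by a path with forbidden pairs goes back to Gabow, Maheshwari, and Osterweil [16].

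## 4 Proposed approach

A lower bound has to exclude every contract, with any number of predicates and any division of responsibilities. For this reason, we first replace contracts by a combinatorial object. It is a lexicographic ranking in which each coordinate belongs to a player, and only that player can cause a setback in it.

For a single goal, the least rank is half the least number of coordinates, rounded up (Section 6). This yields the worst case (Section 7) and the hardness results (Section 8). Rankings also constrain contracts for several goals, which leads to the two-goal example (Section 9.1).

All lower bounds concern contracts that add no variables and forbid no moves beyond closure. Both restrictions are needed, by [2] and Section 9.2. The bounds hold in the model of [1], where each player writes only its own variables.

## 5 Preliminaries

### 5.1 Turn-based synchronous games

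A *game* consists of a finite directed bipartite graph $(V_0\cup V_1,E)$ and goals $G_1,\dots,G_k\subseteq V=V_0\cup V_1$. Every node has a successor. Player $j$ owns the nodes in $V_j$ and the edges that leave them. Let $n=|V|$. A *play* is an infinite path, and strategies may use arbitrary memory.

We assume that closure has been taken, so that $V$ is the cooperative winning set. Equivalently, every goal is reachable from every node.

A *loop* is a set of at least two nodes that induces a strongly connected subgraph. Loops are exactly the sets of nodes that plays visit infinitely often.

### 5.2 Contracts

A *pair* is a formula
$$\bigwedge_a \Box\Diamond A_a\;\rightarrow\;\bigwedge_b \Box\Diamond R_b,\qquad A_a,R_b\subseteq V,$$
with any number of conjuncts on each side. A GR($r$) formula is a conjunction of at most $r$ pairs. Its truth depends only on the loop of the play, so we say that it *accepts* or *rejects* loops. Directly from the definition:

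$(\ast)$ If $S\supseteq S'\supseteq S''$ are loops, and a pair rejects $S$ and $S''$, then it rejects $S'$.

**Definition 1 (Contract).** A *contract of rank $r$* consists of GR($r$) formulae $\varphi_0,\varphi_1$ such that:

- (C1) from every node, each player $j$ has a strategy all of whose plays satisfy $\varphi_j$;
- (C2) every play that satisfies $\varphi_0\wedge\varphi_1$ visits every goal infinitely often.

The *rank* of a game is the least rank of a contract for it.

A contract always exists. For each $u\in V_j$, give player $j$ the pair $\Box\Diamond u\rightarrow\bigwedge_{(u,v)\in E}\Box\Diamond v$. The player realizes these pairs by cycling through the successors of each node. A loop that both formulae accept is closed under successors, so it meets every goal.

A player who realizes each of several formulae $\Box\Diamond R$ from every node also realizes their conjunction, by pursuing them in turn.

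### 5.3 Nested games

**Definition 2 (Stack).** A *stack of height $s$* for a goal $G$ consists of sets $G=L_0\subseteq\dots\subseteq L_s=V$. Each *layer* $L_t\setminus L_{t-1}$ has a player $p_t$ and a family $\mathcal T_t$ of its subsets, such that:

- (S1) for each $X\in\mathcal T_t$, player $1-p_t$ realizes $\Box\Diamond\neg X$ from every node;
- (S2) from each node of the layer, $p_t$ can keep the play in the layer unless it enters $L_{t-1}$, and ensure that a play that never enters $L_{t-1}$ eventually remains in some $X\in\mathcal T_t$.

Algorithm 1 of [1] returns such a stack, with its traps as the sets $X$. The definition does not prescribe how the sets are found.

### 5.4 Representation by variables

In [1], a node is a triple $(x_0,x_1,i)$, where $i$ is the player to move, and a move of player $j$ leaves $x_{1-j}$ unchanged. A game is *encodable* if its nodes can be labeled injectively in this way. Unused valuations receive no moves, so closure removes them.

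Let $H_j$ be the undirected graph on $V$ formed by the edges of player $j$. Call a node *critical* if it has a predecessor of out-degree at least 2 and a successor of in-degree at least 2.

**Proposition 3 (Encoding).** A game is encodable if no two critical nodes with the same owner share both a component of $H_0$ and a component of $H_1$.

*Proof.* Let $x_{1-j}(v)$ be the component of $v$ in $H_j$. Moves of player $j$ preserve it. Suppose that distinct nodes $u,v\in V_j$ have the same label. A simple path from $u$ to $v$ in $H_j$ begins with $u\to w\leftarrow u'$, and one in $H_{1-j}$ begins with $u\leftarrow w'\to u''$. So $u$ is critical, and likewise $v$, contrary to the hypothesis. ∎

In the examples, $u\to v$ denotes an edge. We write $u\leadsto v$ for a path with two or three new inner nodes, as needed for the owners to alternate. Inner nodes have no other edges, so they are never critical.

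## 6 Rankings

**Definition 4 (Ranking).** Let $K\subseteq V$ and $\mu:K\to\mathbb N^d$, with $\mathbb N^d$ ordered lexicographically. The odd coordinates belong to one player, the *leader*, and the even coordinates to the other. An edge $(u,v)$ with $u\in K$ *descends* if $v\notin K$ or $\mu(v)<\mu(u)$. The map $\mu$ is a *ranking* of $K$ if:

- (R1) every node of $K$ has a descending edge;
- (R2) if an edge $(u,v)$ inside $K$ does not descend, then $\mu(v)>\mu(u)$, and the first coordinate where they differ belongs to the owner of $u$.

For $0\le t\le d$, a *$t$-block* is a maximal subset of $K$ on which the first $t$ coordinates are constant. The *level* of a set is the first coordinate that is not constant on it. Enlarging a set cannot increase its level.

The *depth* of $K$ is the least $d$ for which $K$ has a ranking, with either leader. The depth of a game with one goal $G$ is the largest depth of a maximal loop in $V\setminus G$, or 0 if there is no such loop.

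**Proposition 5 (Closed walks).** Let $\mu$ be a ranking of $K$, and $S$ the node set of a closed walk in $K$. Then $S$ has a level $t$, and the walk contains a non-descending edge of the player to whom $t$ belongs.

*Proof.* Adjacent nodes of $K$ have different values, so $t$ exists. The walk is closed, so one of its edges increases coordinate $t$. That edge preserves the earlier coordinates. Apply (R2). ∎

### 6.1 From rankings to contracts

**Proposition 6.** A game with one goal and depth $d$ has a contract of rank $\lceil d/2\rceil$.

*Proof.* Fix a ranking with at most $d$ coordinates for each maximal loop $K$ in $V\setminus G$. These loops are disjoint. Let $\beta_{K,t}$ be the conjunction of $\Box\Diamond\neg B$ over the $t$-blocks $B$ of $K$. Give the pair $\beta_{K,t}\to\beta_{K,t-1}$ to the player to whom coordinate $t$ belongs. This pair rejects exactly the loops in $K$ of level $t$.

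⟨1⟩1. (C2) holds.

PROOF: A loop that misses $G$ lies in some $K$, and has a level by Proposition 5.

⟨1⟩2. (C1) holds.

PROOF: Let player $j$ take only descending edges from the nodes of each $K$. Suppose that the loop $S$ of a resulting play lies in $K$. The play contains a closed walk with node set $S$. By Proposition 5, the level of $S$ belongs to $1-j$. So no pair of player $j$ rejects $S$.

⟨1⟩3. Q.E.D.

PROOF: Each player has at most $\lceil d/2\rceil$ pairs for each $K$. Pairs from different sets $K$ can be merged, by conjoining their antecedents and conjoining their consequents. This preserves the meaning, because a loop lies in at most one $K$, and satisfies every $\beta_{K',t}$ for the other sets $K'$. ∎

### 6.2 From contracts to rankings

Fix a contract, for any number of goals. For $X\subseteq V$ and $F\subseteq E$, say that player $j$ *wins $X$ with $F$* if, from each node of $X$, player $j$ has a strategy such that:

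- it takes only edges of $F$ while the play has not left $X$, and
- all its plays that stay in $X$ forever satisfy $\varphi_j$.

This remains true if $X$ shrinks or $F$ grows. It implies that every node of $X\cap V_j$ has an edge in $F$.

**Proposition 7 (Extraction).**

ASSUME: $(\varphi_0,\varphi_1)$ is a contract, and $K$ is a loop that misses some goal.

PROVE: For some $h$, the loop $K$ has a ranking with $h$ coordinates such that:

1. one formula has at least $\lceil h/2\rceil$ pairs, and the other at least $\lfloor h/2\rfloor$;
2. both players win each block $B$ with the edges that stay in $B$ or descend.

*Proof.* A *$p$-chain* from a loop $Y\subseteq K$ is a sequence of loops $Y=S_1\supseteq S_2\supseteq\dots\supseteq S_\ell$ in which $\varphi_p$ accepts $S_2,S_4,\dots$ and $\varphi_{1-p}$ accepts $S_3,S_5,\dots$. By (C2), no loop in $K$ is accepted by both formulae. So the lengths of chains are bounded.

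⟨1⟩1. ASSUME: $Y\subseteq K$ is a loop, $F$ contains all edges inside $Y$, both players win $Y$ with $F$, and all $p$-chains from $Y$ have length at most $h$.

PROVE: $Y$ has a ranking with leader $p$ and $h$ coordinates, such that both players win each block $B$ with the edges of $F$ that stay in $B$ or descend.

PROOF: Use induction on $h\ge1$, and let $q=1-p$. We remove parts $Y_1,Y_2,\dots$ from $Y$ until nothing is left. Let $W$ be the nonempty remainder before $Y_i$ is removed. Both players win $W$ with $F$.

> ⟨2⟩1. CASE: Some $v\in W\cap V_p$ has an edge in $F$ that leaves $W$, or some $v\in W\cap V_q$ has no successor in $W$.
>
> Put $Y_i=\{v\}$ and $\mu_i(v)=0\in\mathbb N^{h-1}$. In both situations, $v$ has an edge in $F$ that leaves $W$.
>
> ⟨2⟩2. CASE: Otherwise.
>
> The subgraph induced by $W$ has no dead ends, and all $F$-edges of $p$ from $W$ stay in it. So $p$ wins $\varphi_p$ in this subgraph. Fix a finite-memory winning strategy from some node. Take a bottom strongly connected component of the graph of reachable (node, memory) configurations. Let $Y_i$ be the set of nodes that occur in it.
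>
> Some play visits all configurations of the component infinitely often. So $Y_i$ is a loop that $\varphi_p$ accepts. No edge of $q$ leads from $Y_i$ to $W\setminus Y_i$, because the component is a bottom one.
>
> Let $F_i$ consist of the $F$-edges from $Y_i$ that stay in $Y_i$ or leave $W$. Player $p$ wins $Y_i$ with $F_i$, by starting the strategy from a configuration of the component. Player $q$ wins $Y_i$ with $F_i$, because $F_i$ contains all $F$-edges of $q$ from $Y_i$.
>
> Prefixing $Y$ to a $q$-chain from $Y_i$ gives a $p$-chain. So these $q$-chains have length at most $h-1$, and this case does not arise when $h=1$. The induction hypothesis for $(Y_i,F_i,q)$ gives a ranking $\mu_i$ with $h-1$ coordinates.
>
> ⟨2⟩3. Define $\mu(v)=(i,\mu_i(v))$ for $v\in Y_i$. Then (R2) holds.
>
> PROOF: For edges inside a part, it is inherited from $\mu_i$. Edges to earlier parts descend. In both cases above, edges to later parts belong to $p$, as does coordinate 1.
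>
> ⟨2⟩4. The claim about blocks holds.
>
> PROOF: For the 0-block $Y$, it is the hypothesis. An edge from $Y_i$ that leaves $W$ descends, which settles the parts of ⟨2⟩1. Every other block is a block of some $\mu_i$ from ⟨2⟩2. An edge of $F_i$ that descends for $\mu_i$ either lowers $\mu_i$ or leaves $W$, so it descends for $\mu$.
>
> ⟨2⟩5. Q.E.D.
>
> PROOF: By (R2), an $h$-block contains no edge. So ⟨2⟩4 implies (R1).

⟨1⟩2. Q.E.D.

PROOF: Pick $p$ such that $\varphi_p$ rejects $K$, and a longest $p$-chain $S_1,\dots,S_h$ from $K$. By (C1), step ⟨1⟩1 applies with $Y=K$ and $F=E$. This gives the ranking and item 2.

The formula $\varphi_p$ rejects $S_1,S_3,\dots$ and accepts $S_2,S_4,\dots$. By $(\ast)$, none of its pairs rejects two of these loops. So it has at least $\lceil h/2\rceil$ pairs. The same argument on $S_2,\dots,S_h$ shows that $\varphi_{1-p}$ has at least $\lfloor h/2\rfloor$ pairs. ∎

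We can now relate depth to both rank and nesting.

**Theorem 8.** A game with one goal and depth $d$ has rank exactly $\lceil d/2\rceil$. Every stack for it has height at least $d-2$.

*Proof.* The first claim follows from Propositions 6 and 7. Proposition 7 also shows that every contract has at least $d$ pairs in total. So it suffices to turn a stack of height $s$ into a contract with $s+2$ pairs.

Give player $p_t$ the pair
$$\Big(\Box\Diamond L_t\wedge\bigwedge_{X\in\mathcal T_t}\Box\Diamond\neg X\Big)\rightarrow\Box\Diamond L_{t-1}.$$
Give each player one more pair, which unconditionally guarantees $\Box\Diamond\neg X$ for all sets $X$ of the other player's layers. Downward induction from $\Box\Diamond L_s$ proves (C2).

For (C1), a player starts a fresh strategy whenever the play enters a layer. In a layer of its own, it uses the strategy of (S2), which ensures the pair of that layer. In any other layer $t$, it uses a strategy for $\bigwedge_{X\in\mathcal T_t}\Box\Diamond\neg X$, which exists by (S1). A play that remained in such an $X$ would remain in layer $t$, contradicting the choice of strategy. ∎

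## 7 Nonexistence of shallow contracts for a single goal

**Proposition 9 (Upper bound).** A game with one goal has depth at most $\lfloor n/2\rfloor$. Rankings that attain this bound can be computed in polynomial time.

*Proof.* Let $K$ be a maximal loop in $V\setminus G$. List its nodes by nondecreasing distance to $V\setminus K$. Let the owner of the first node lead. We shorten the list in rounds, until it is empty.

In round $t$, let $p$ be the player to whom coordinate $t$ belongs. Remove the longest prefix of nodes of $p$, and then the longest suffix of nodes of $1-p$. Let coordinate $t$ increase along the list as it was before the round, with ties exactly among the nodes that remain. Set it to 0 on nodes removed earlier.

Suppose that $u$ precedes $v$ in the original list. Their values first differ at the first round $t$ that removes one of them, and $\mu(u)<\mu(v)$. This gives (R1). In that round, $u$ is in the prefix or $v$ is in the suffix. If $(u,v)$ is an edge, then either way $u$ belongs to $p$, because the graph is bipartite. This gives (R2).

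The first round removes at least one node. After a round of $p$, a nonempty list begins with a node of $1-p$ and ends with a node of $p$. So each later round removes at least two nodes. There are at most $\lceil |K|/2\rceil\le\lfloor n/2\rfloor$ rounds. ∎

A segment of a path $P$ is *closed by player $j$* if there is a walk from its last node to its first that visits only nodes of the segment, and uses only edges of $P$ and edges of player $j$. Segments have at least two nodes.

**Proposition 10 (Nesting).**

ASSUME: $P$ is a path of descending edges inside $K$, for a ranking with $d$ coordinates. The segments $I_1\subseteq\dots\subseteq I_m$ of $P$ are closed by the two players in alternation.

PROVE: $d\ge m$.

*Proof.* If player $j$ closes $I_i$, then $I_i$ is the node set of a closed walk whose non-descending edges all belong to $j$. By Proposition 5, the level of $I_i$ belongs to $j$. So consecutive segments have different levels. Since the segments grow, their levels strictly decrease. ∎

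By (R1), descending edges lead out of $K$ from each of its nodes. Such a path never repeats a node.

**Theorem 11 (Worst case).** Every game with one goal has rank at most $\lfloor (n+2)/4\rfloor$. For every $n$ divisible by 4, there is a game with one goal that has rank $n/4$, and in which every stack has height at least $n/2-3$. For $n=2\cdot4^b$ with $b\ge1$, this game is encodable with $b$ Boolean variables per player.

*Proof.* The upper bound follows from Proposition 9 and Theorem 8. For the lower bound, let $m=n/2$. Consider the path
$$w_m\to\dots\to w_1\to a_1\to\dots\to a_m,$$
with the additional edges $a_i\to w_i$ for $1\le i\le m$. Player $i \bmod 2$ owns $a_i$, and the other player owns $w_i$. The goal is $\{a_m\}$.

⟨1⟩1. The depth is at least $m-1$.

PROOF: The set $K=\{w_i,a_i: i<m\}$ is a maximal loop that misses the goal. The only simple path from $w_{m-1}$ out of $K$ follows the displayed path, so its edges descend in every ranking. For $i<m$, the segment from $w_i$ to $a_i$ is closed by player $i\bmod 2$. Apply Proposition 10.

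⟨1⟩2. If $m=4^b$, then the game is encodable with $b$ bits per player.

PROOF: The complete bipartite graph between the $2^b$ values of $x_0$ and the $2^b$ values of $x_1$ has even degrees. Take an Euler circuit $\xi_0,\dots,\xi_m$ that starts at a value of $x_1$. Label both $a_i$ and $w_i$ by the valuation $\{\xi_{i-1},\xi_i\}$. Their owners distinguish them. Each move keeps the value of the player who is not moving.

⟨1⟩3. Q.E.D.

PROOF: By ⟨1⟩1, ⟨1⟩2, and Theorem 8, since $m$ is even. ∎

## 8 Hardness of reducing the nesting

Theorem 11 leaves open whether a shallow contract can be found when one exists. In this section, games are given as explicit graphs and have one goal $\{g\}$.

### 8.1 Formula gadgets

Let $\psi$ be a CNF formula with $N$ variables and $M\ge1$ nonempty clauses.

- The gadget $\mathsf{Var}$ leads from $y_0$ to $y_N$. For each variable $k$ and truth value $b$, it has a branch $y_{k-1}\leadsto u_{k,b}\leadsto y_k$.
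- The gadget $\mathsf{Cl}$ leads from $z_0$ to $z_M$. For each literal $\lambda$ of clause $l$, it has a branch $z_{l-1}\leadsto o_{l,\lambda}\leadsto z_l$.
- There is a *conflict edge* $o_{l,\lambda}\to u_{k,b}$ whenever value $b$ of variable $k$ falsifies $\lambda$.

Player 1 owns the nodes $u_{k,b}$. Player 0 owns the nodes $y_k$, $z_l$, and $o_{l,\lambda}$.

A route through both gadgets selects an assignment and one literal per clause. So $\psi$ is satisfiable if and only if some route has no conflict edge between two of its nodes.

Each game below has a displayed main part that leads from $w_m$ to $g$, followed by a return path $g\leadsto w_m$. The edges of the main part, including the branches, are *forward* edges. The additional edges, including the conflict edges, are *back* edges.

Let $K$ be the main part without $g$. Both games have the edge $a_m\to w_m$. So $K$ is the unique maximal loop that misses $g$, and its only exit is $a_m\to g$.

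### 8.2 Rank two versus the worst case

We modify the game of Theorem 11, so that player 0 can close a segment only by using a conflict edge. For odd $m$, take
$$w_m\to\dots\to w_1\leadsto\mathsf{Var}\leadsto e\leadsto\mathsf{Cl}\leadsto a_1\to\dots\to a_m\to g\leadsto w_m.$$
The nodes $a_i,w_i$ are owned as before. Player 1 owns $e$, and player 0 owns $g$. The back edges are the conflict edges, together with
$$a_i\to w_i\quad(i\text{ odd}),\qquad a_i\to e\ \text{ and }\ y_N\to w_i\quad(i\text{ even}).$$

**Proposition 12.** This game is encodable and has $2m+O(|\psi|)$ nodes. Its depth is at most 3 if $\psi$ is satisfiable, and at least $m$ otherwise.

*Proof.*

⟨1⟩1. A simple path from $w_m$ out of $K$ uses only forward edges.

PROOF: Consider its first back edge. The path has already visited every node $w_i$, $y_k$, or $e$ that precedes the tail of this edge. The head is either one of these nodes, or a node $u_{k,b}$, from which the path is forced into the visited node $y_k$. Either way, a node repeats.

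⟨1⟩2. CASE: $\psi$ is unsatisfiable.

PROOF: Given a ranking, take a descending path $P$ from $w_m$ to $a_m$. By ⟨1⟩1, it is a route through both gadgets. So some conflict edge $o\to u$ joins two of its nodes.

Let $I_i$ be the segment from $w_i$ to $a_i$. For odd $i$, player 1 closes it by $a_i\to w_i$. For even $i$, player 0 closes it by the walk that takes $a_i\to e$, follows $P$ to $o$, takes $o\to u$, follows $P$ to $y_N$, and takes $y_N\to w_i$. Apply Proposition 10.

⟨1⟩3. CASE: $\psi$ is satisfiable.

PROOF: Take a forward path $P$ from $w_m$ to $a_m$ with no conflict edge between its nodes. Define $\mu=(\mu_1,\mu_2,\mu_3)$, with leader 0, as follows.

- $\mu_1$ is 0 on $P$, and 1 elsewhere.
- $\mu_2$ is 1 on the segment of $P$ from $w_m$ to $y_N$, and 0 elsewhere.
- $\mu_3(v)$ is the length of a longest forward path from $v$ to $a_m$.

Inside $K$, forward edges lower $\mu_3$ and back edges raise it. The edges of $P$, the exit, and all forward edges from $K\setminus P$ descend. So (R1) holds. Edges from $K\setminus P$ into $P$ descend as well. The non-descending edges are the following, and each satisfies (R2).

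| Edges | Owner | First coordinate changed |
|---|---|---|
| from $P$ to $K\setminus P$ | 0 | 1 |
| $a_i\to w_i$ | 1 | 2 |
| $a_i\to e$ and $y_N\to w_i$ | 0 | 3 |
| conflict edges inside $K\setminus P$ | 0 | 3 |

⟨1⟩4. The game is encodable.

PROOF: Only nodes $a_i$ and $w_i$ can be critical. Two of them with the same owner share a component of $H_1$ only if they are $a_i,w_{i+1}$ or $w_i,a_{i+1}$, with $i$ odd. The components of $H_0$ that contain some $a_i$ consist of nodes $a_{i'}$, the node $e$, and inner nodes. So they contain no $w_{i'}$. Apply Proposition 3.

⟨1⟩5. Q.E.D.

PROOF: By ⟨1⟩2, ⟨1⟩3, and ⟨1⟩4. ∎

### 8.3 Rank one versus polynomial rank

Take $m$ copies of the two gadgets, with conflict edges from $\mathsf{Cl}_i$ to $\mathsf{Var}_i$. Arrange them as
$$w_m\leadsto\mathsf{Var}_m\leadsto\cdots\leadsto w_1\leadsto\mathsf{Var}_1\leadsto\mathsf{Cl}_1\leadsto a_1\leadsto\cdots\leadsto\mathsf{Cl}_m\leadsto a_m\to g\leadsto w_m.$$
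Here player 1 owns every $a_i$, and player 0 owns $g$ and every $w_i$. Add the back edges $a_i\to w_i$ for all $i$.

**Proposition 13.** This game is encodable and has $O(m|\psi|)$ nodes. If $\psi$ is satisfiable, then it has a GR(1) contract and a stack of height 1, each with a single assumption. Otherwise, its depth is at least $2m$.

*Proof.* No node is critical, so the game is encodable.

⟨1⟩1. CASE: $\psi$ is satisfiable.

PROOF: Take a forward path $P$ from $w_m$ to $a_m$ with no conflict edge between its nodes. Define
$$\varphi_1=\Box\Diamond\neg P,\qquad\varphi_0=(\Box\Diamond\neg P\rightarrow\Box\Diamond g).$$
If player 1 takes no back edge, then every step inside $P$ goes forward. So player 1 realizes $\varphi_1$.

Let player 0 follow $P$ when on it, and avoid back edges elsewhere. Then every play reaches $P$, and leaves $P$ only by moving to $g$. So player 0 realizes $\varphi_0$. The same strategies prove (S1) and (S2) for $p_1=0$ and $\mathcal T_1=\{P\}$.

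⟨1⟩2. CASE: $\psi$ is unsatisfiable.

PROOF: As in Proposition 12, a descending path from $w_m$ to $a_m$ uses only forward edges. In each copy $i$, some conflict edge $o_i\to u_i$ joins two of its nodes. The segments
$$[u_1,o_1]\subset[w_1,a_1]\subset[u_2,o_2]\subset\dots\subset[w_m,a_m]$$
are closed by players 0 and 1 in alternation. Apply Proposition 10. ∎

**Theorem 14 (Hardness).** Fix $\varepsilon\in(0,1)$. For explicit encodable games with one goal, it is NP-hard to distinguish:

1. rank at most 2 from rank at least $n/4-n^\varepsilon$;
2. games with a GR(1) contract and a stack of height 1 from games whose rank and least stack height are both at least $n^{1-\varepsilon}$.

Deciding whether an explicit game with one goal has a GR(1) contract is NP-complete.

*Proof.* Choose an odd $m\ge(c|\psi|)^{1/\varepsilon}$, polynomial in $|\psi|$, where $c$ is a sufficiently large constant. Theorem 8 converts the bounds on depth into bounds on rank and height.

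In Proposition 12, we have $n-2m\le n^\varepsilon$. So an unsatisfiable $\psi$ gives rank at least $m/2\ge n/4-n^\varepsilon$, and a satisfiable one gives rank at most 2.

In Proposition 13, we have $n\le m^{1+\varepsilon}$, so $m\ge n^{1-\varepsilon}$. An unsatisfiable $\psi$ gives rank at least $m$, and height at least $2m-2\ge m$.

For membership in NP, guess a ranking with two coordinates for each maximal loop that misses the goal. Entries below $n$ suffice, because only their order matters. Conditions (R1) and (R2) can be checked in polynomial time. ∎

Propositions 6 and 9 construct a contract of rank at most $(n+2)/4$ in polynomial time. Now consider any polynomial-time algorithm that returns a contract for every explicit game with one goal. Unless P = NP, it returns rank at least $n/4-n^\varepsilon$ on some games that have a GR(2) contract.

## 9 Multiple goals

### 9.1 Nonexistence of shallow contracts for two simple goals

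One might expect goals with simple contracts to have a simple joint contract. This fails already for two goals. For each $j\in\{0,1\}$, take a *ring*
$$w^j_m\leadsto\dots\leadsto w^j_1\leadsto c_j\to e_j\leadsto s_j\leadsto a^j_1\leadsto\dots\leadsto a^j_m\to g_j\leadsto w^j_m.$$
Player $j$ owns $c_j$ and $s_j$, and player $1-j$ owns $e_j$. Player $i\bmod2$ owns $a_i^j$, and the other player owns $w_i^j$. The owner of $w^j_m$ also owns $g_j$.

Add the edges $c_0\to c_1$ and $c_1\to c_0$. For all $i$ and $j$, with $p=i\bmod 2$, add
$$a^j_i\to e_p\qquad\text{and}\qquad s_p\to w^j_i.$$
The graph is strongly connected and has $12m+20$ nodes. Only $c_0$ and $c_1$ are critical, so it is encodable.

**Proposition 15.** For each single goal $\{g_j\}$, this graph has a GR(1) contract with one assumption.

*Proof.* Let $q=1-j$, and let $D$ be the part of ring $q$ from $e_q$ to $g_q$. Put $X=V\setminus(D\cup\{g_j\})$, and define
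$$\varphi_j=\Box\Diamond\neg X,\qquad\varphi_q=(\Box\Diamond\neg X\rightarrow\Box\Diamond g_j).$$

Let player $j$ take only ring edges. The only edge of $q$ inside $X$ that is not a ring edge is $c_q\to c_j$. Together with the ring edges, it forms no cycle in $X$. So player $j$ realizes $\varphi_j$.

Let player $q$ take $c_q\to c_j$, and ring edges elsewhere. A play that starts in $D$ leaves it. No edge of player $j$ enters $D$ from outside, so the play never returns. From then on, $g_j$ is the only node outside $X$ that it can visit. So player $q$ realizes $\varphi_q$. ∎

**Proposition 16.**

ASSUME: $(\varphi_0,\varphi_1)$ is a contract for the two goals $\{g_0\}$ and $\{g_1\}$.

PROVE: Its rank is at least $m/2$.

*Proof.* By (C2), some $\varphi_q$ rejects the loop $\{c_0,c_1\}$. Let $j=1-q$, and write $a_i=a_i^j$. Let $K$ consist of all nodes except $g_j$ and the inner nodes of $g_j\leadsto w^j_m$. This is a loop whose only exit is $a_m\to g_j$. Take the ranking $\mu$ of Proposition 7, with $h$ coordinates.

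⟨1⟩1. For each $l\in\{0,1\}$, the map $\mu$ strictly decreases along each of the sequences
$$w^l_m,\dots,w^l_1,\;c_l,\;e_j,\;a_1,\dots,a_m\qquad\text{and}\qquad e_l,\;s_l,\;a_1.$$

PROOF: Every path out of $K$ from a listed node passes through the next listed node. One such path descends.

⟨1⟩2. Let $T_i=\{c_0,c_1,e_0,e_1\}\cup\{w^0_k,w^1_k,a_k:k\le i\}$. The level $t$ of $T_i$ belongs to player $p=i\bmod2$.

PROOF: Suppose not. Let $\nu$ consist of the first $t$ coordinates of $\mu$.

> ⟨2⟩1. $\nu(a_i)\ge\nu(e_p)\ge\nu(s_p)\ge\nu(w^l_i)$ for both values of $l$.
>
> PROOF: By ⟨1⟩1, $\mu(e_p)>\mu(s_p)>\mu(a_i)$. So $s_p$ agrees with $T_i$ on the first $t-1$ coordinates. The edges $a_i\to e_p$ and $s_p\to w_i^l$ belong to $p$. By (R2), they do not increase coordinate $t$.
>
> ⟨2⟩2. $\nu$ is constant on $T_i\setminus\{e_q\}$, and is larger at $e_q$.
>
> PROOF: By ⟨1⟩1, each node of $T_i\setminus\{e_q\}$ is ranked between some $w_i^l$ and $a_i$. So ⟨2⟩1 gives the first claim. The second holds because $\nu$ is not constant on $T_i$, and $a_i$ is the lowest node of $T_i$.
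>
> ⟨2⟩3. Q.E.D.
>
> PROOF: By ⟨2⟩2, some $t$-block $B$ contains $c_0$ and $c_1$, and the edge $c_q\to e_q$ neither stays in $B$ nor descends. By item 2 of Proposition 7, player $q$ wins $B$ while always moving from $c_q$ to $c_j$. The play that alternates between $c_0$ and $c_1$ follows this strategy and stays in $B$. So $\varphi_q$ accepts $\{c_0,c_1\}$, a contradiction.

⟨1⟩3. Q.E.D.

PROOF: The sets $T_i$ grow, so by ⟨1⟩2 their levels strictly decrease. Hence $h\ge m$. Apply item 1 of Proposition 7. ∎

The last two propositions give the following.

**Theorem 17.** For every $m\ge1$, there is an encodable game with $12m+20$ nodes and two goals that has rank at least $m/2$, although each goal alone has a GR(1) contract with one assumption.

### 9.2 The role of safety preservation

The lower bounds depend on retaining the given moves. They disappear if both players may give up redundant edges, as in the construction of minimal equivalent graphs [17].

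**Proposition 18.** Every game, with any number of goals, has a spanning subgraph with the same reachability relation that admits a GR(1) contract.

*Proof.* Repeatedly delete an edge $(u,v)$ if $v$ remains reachable from $u$ without it. In the resulting graph, let $\sigma_l$ select at each node outside $G_l$ an edge that leads closer to $G_l$.

Keep only the $\sigma_l$-edges of player 0, together with all edges of player 1. Let $\mathcal Y_l$ be the maximal loops of this restricted graph within $V\setminus G_l$. Define
$$\varphi_1=\bigwedge_l\bigwedge_{Y\in\mathcal Y_l}\Box\Diamond\neg Y,\qquad\varphi_0=\Big(\varphi_1\rightarrow\bigwedge_l\Box\Diamond G_l\Big).$$

An edge of player 0 between two nodes of $Y\in\mathcal Y_l$ is a $\sigma_l$-edge, because otherwise it would be redundant. So if player 1 follows $\sigma_l$, then each step inside $Y$ lowers the distance to $G_l$, and the play leaves $Y$. Hence player 1 realizes $\varphi_1$.

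Player 0 pursues the goals in turn, following $\sigma_l$ until $G_l$ is reached. If it is never reached, then the play eventually remains in some $Y\in\mathcal Y_l$, which falsifies $\varphi_1$. Hence player 0 realizes $\varphi_0$. ∎

This is consistent with the counterexample for safety assumptions in [1], where only moves of player 1 may be removed.

## References

[1] I. Filippidis and R. M. Murray, "Symbolic construction of GR(1) contracts for synchronous systems with full information," arXiv:1508.02705, 2015. Conference version in *American Control Conference*, 2016.

[2] I. Filippidis, *Decomposing formal specifications into assume-guarantee contracts for hierarchical system design*, Ph.D. thesis, California Institute of Technology, 2019.

[3] N. Piterman, A. Pnueli, and Y. Sa'ar, "Synthesis of reactive(1) designs," *VMCAI*, 2006.

[4] M. Abadi and L. Lamport, "Conjoining specifications," *ACM TOPLAS*, vol. 17, 1995.

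[5] K. Chatterjee, T. A. Henzinger, and B. Jobstmann, "Environment assumptions for synthesis," *CONCUR*, 2008.

[6] A. Anand, K. Mallik, S. P. Nayak, and A.-K. Schmuck, "Computing adequately permissive assumptions for synthesis," *TACAS*, 2023.

[7] A. Anand, S. P. Nayak, and A.-K. Schmuck, "Contract-based distributed synthesis in two-objective parity games," arXiv:2307.06212, 2023.

[8] R. Bloem, K. Chatterjee, S. Jacobs, and R. Könighofer, "Assume-guarantee synthesis for concurrent reactive programs with partial information," *TACAS*, 2015.

[9] Y. Narter, E. Zhao, and I. Incer, "Computing GR(1) assume-guarantee contracts," arXiv:2610.37534, 2026.

[10] J. R. Büchi and L. H. Landweber, "Solving sequential conditions by finite-state strategies," *Transactions of the AMS*, vol. 138, 1969.

[11] R. McNaughton, "Infinite games played on finite graphs," *Annals of Pure and Applied Logic*, vol. 65, 1993.

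[12] W. Zielonka, "Infinite games on finitely coloured graphs with applications to automata on infinite trees," *Theoretical Computer Science*, vol. 200, 1998.

[13] K. Wagner, "On ω-regular sets," *Information and Control*, vol. 43, 1979.

[14] N. Klarlund and D. Kozen, "Rabin measures and their applications to fairness and automata theory," *LICS*, 1991.

[15] M. Jurdziński, "Small progress measures for solving parity games," *STACS*, 2000.

[16] H. N. Gabow, S. N. Maheshwari, and L. J. Osterweil, "On two problems in the generation of program test paths," *IEEE Transactions on Software Engineering*, vol. SE-2, 1976.

[17] D. M. Moyles and G. L. Thompson, "An algorithm for finding a minimum equivalent graph of a digraph," *Journal of the ACM*, vol. 16, 1969.
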